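# A Sharp Leak-Mismatch Tolerance for Connected Spiking Control in Distributed $\epsilon$-Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the leakage rates of reset-coupled integrate-and-fire units may differ before a spiking controller ceases to have solutions. We study the connected realization used for data-driven $\epsilon$-Nash equilibrium (NE) seeking. Its impulse directions positively span the input space, its resets are given by their Gram matrix, its thresholds are their squared lengths, and its units start from rest. If the leakage rates are positive and within a factor of two of each other, every reset cascade terminates and no Zeno behavior occurs, whatever the directions, the drive and the reset order. Any stabilizing and regulating analogue gain then yields an eventual $\epsilon$-NE for all $\epsilon$ above an explicit threshold. The factor two is sharp in every input dimension $m\ge2$: for any larger factor, there are populations whose very first spike can start an infinite cascade. For $m=2$ this happens, under a suitable reset order, on an open set of directions and leakage rates. Single-input agents tolerate any mismatch. For $m+1$ pairwise nonacute directions, we obtain a necessary and sufficient condition in terms of a covering radius. If these directions also sum to zero, the condition is that the largest leakage rate be at most twice a weighted mean of the rates. A spacecraft example exhibits the failure in closed loop.

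*Key words:* spiking control, distributed $\epsilon$-Nash equilibrium seeking, reset cascades, device mismatch, chip-firing

## 1 Introduction

In a network game with dynamical players, feedback must steer the agents' outputs to a Nash equilibrium (NE). For quadratic costs this is an output regulation problem whose error is the pseudo-gradient (Guo and De Persis, 2021). Spiking control applies such feedback through impulses of fixed size (Sepulchre, 2022). Stability results are available for uncoupled integrate-and-fire units acting on linear and nonlinear plants (Petri et al., 2025; Eilers et al., 2025; Eilers and Pfister, 2026). Wang et al. (2026) combine these ideas with data-driven synthesis and obtain $\epsilon$-NE guarantees. Their connected realization, taken from Eilers et al. (2025), couples the leaky integrate-and-fire (LIF) units through their resets and needs only $m+1$ units for $m$ inputs.

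One difficulty with this realization is the existence of solutions. A reset can push other units over threshold and start a cascade. Wang et al. (2026) assume that cascades terminate and that events do not accumulate. Similar networks in computational neuroscience are derived by requiring each spike to reduce a squared coding error (Boerlin et al., 2013). They are known to fire back and forth when noise, delays or lowered thresholds narrow their subthreshold region (Calaim et al., 2022).

A further difficulty is that physical units do not share one leakage rate, as Wang et al. (2026) require. The closest result for unequal rates is Lemma 12 of Eilers et al. (2025), which gives a lower bound on the neuronal states for arbitrary positive rates. This suggests that mismatch merely enlarges the ultimate error. That argument, however, takes as given that the states stay below threshold, which presupposes that cascades terminate. To our knowledge, it has not been asked whether leak mismatch alone can make them infinite.

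We show that it can, and we find how much mismatch is needed. The analysis rests on certain weighted sums of the distances to threshold. Neither the drive nor the spikes act on these sums directly, and equal leaks keep them constant. With unequal leaks, a steady subthreshold drive can deplete them without causing a single spike. Cascades terminate as long as more than half of each sum remains.

With the thresholds of Wang et al. (2026) and positive leakage rates, our contributions are the following.

1. For arbitrary positively spanning directions, a leak ratio of at most two excludes infinite cascades and Zeno behavior. Single-input agents tolerate every ratio. The $\epsilon$-NE guarantee then needs no event-processing hypothesis.
2. For $m+1$ pairwise nonacute directions, we characterize the admissible leakage rates exactly.
3. The constant two cannot be increased for any $m\ge2$. For $m=2$, failure occurs on an open set of parameters under a suitable reset order. For square agents and a suitable exosystem, the failure also occurs in closed loop, whichever stabilizing and regulating gain is used.

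Section 2 sets up the problem. Section 3 proves the guarantees, and Section 4 proves the exact criterion and the sharpness results. Section 5 treats the spacecraft example, and Section 6 closes the paper.

*Notation.* Vector inequalities are componentwise. We write $\mathbf e_p$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm. The set of nonnegative combinations of the columns of $M$ is $\operatorname{cone}(M)$.

## 2 Problem Formulation and Neuronal Architecture

We first recall the game and its analogue controller, and then define solutions for the connected units.

### 2.1 Network Game and Analogue Design

Agent $i\in\{1,\dots,N\}$ has dynamics and cost

$$\dot x_i=A_ix_i+B_iu_i+W_i\omega_i,\qquad y_i=C_ix_i,\qquad \dot\omega_i=E_i\omega_i,$$

$$J_i=y_i^\top R_{ii}y_i+Q_{ii}y_i+\sum_{j\in\mathcal N_i}y_i^\top R_{ij}y_j .$$

Here $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$, $R_{ii}\succ0$, and $\mathcal N_i$ is the in-neighbor set in an acyclic graph. A profile is an $\epsilon$-NE if no agent can lower its cost by more than $\epsilon$ on its own. Let $e_i=\nabla_{y_i}J_i$, let $e$ stack the $e_i$, and let $\underline\alpha=\min_i\lambda_{\min}(2R_{ii})$. Completing the square gives

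$$J_i-\inf_{y_i}J_i\le \|e\|^2/(2\underline\alpha).\tag{1}$$

Each agent runs an internal model $\dot\zeta_i=\Pi_i\zeta_i+\widehat\Pi_ie_i$. The matrix $\Pi_i$ has $p_i$ equal diagonal blocks, whose characteristic polynomial is the minimal polynomial of $\operatorname{blkdiag}(E_i,0)$. Stacking $\eta_i=\operatorname{col}(x_i,\zeta_i)$ and $\nu_i=\operatorname{col}(\omega_i,1)$ gives

$$\dot\eta=A_\eta\eta+B_\eta u+W_\eta\nu,\qquad \dot\nu=\bar E\nu,\qquad e=C_\eta\eta+Q_\eta\nu .$$

**Assumption 2.1.** The gains $K_i=[K_{xi}\ \ K_{\zeta i}]$ make $\widetilde A=A_\eta+B_\eta K$ Hurwitz, where $K=\operatorname{blkdiag}(K_1,\dots,K_N)$. Moreover, some matrix $\Sigma$ satisfies
$$\Sigma\bar E=\widetilde A\Sigma+W_\eta,\qquad C_\eta\Sigma+Q_\eta=0 .$$

Under their standing assumptions, Wang et al. (2026, proof of Theorem 3.1) establish these properties for gains computed from noisy local data by a linear matrix inequality. We use nothing else about the synthesis.

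### 2.2 Connected Units with Unequal Leakage

We drop the agent index when discussing one agent. Its *population* consists of $L$ units with impulse directions $M=[\mu_1\ \cdots\ \mu_L]\in\mathbb R^{m\times L}$, leakage matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$ and threshold vector $\vartheta$. Put
$$G=M^\top M,\qquad d_p=\|\mu_p\|^2,\qquad \lambda^+=\max_p\lambda_p,\qquad \lambda^-=\min_p\lambda_p .$$
The neuronal state obeys

$$\dot z=-\Lambda z+M^\top v-Gs,\qquad z(0)=0,\qquad u=Ms,\tag{2}$$

where $s$ collects the spike trains. In closed loop, the drive is $v_i=K_i\eta_i$.

**Assumption 2.2.** The matrix $M$ has no zero column and $\operatorname{cone}(M)=\mathbb R^m$. Furthermore, $\lambda^->0$ and $\vartheta>d/2$.

This assumption is in force throughout. Wang et al. (2026) use $\vartheta=d$ and equal leakage rates.

Call $b=\vartheta-z$ the *slack*. Unit $p$ is *active* if $b_p\le0$, and a spike of $p$ replaces $b$ by $b+G\mathbf e_p$. A *cascade* from $b$ is a sequence of spikes, each by a currently active unit, continued as long as some unit is active.

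A solution flows while $b>0$. When a slack reaches zero, an *event* occurs and a cascade is executed at that instant. If the cascade terminates, the flow resumes from its final state. As in Wang et al. (2026), any active unit may be selected at each step.

**Definition 2.1.** A population is *well posed* if, for every locally bounded measurable drive and every selection of active units, it emits finitely many spikes on each bounded time interval. Otherwise it is *ill posed*. It is *robustly ill posed* if, for some $T$, there is a nonempty open set of drives in $C([0,T],\mathbb R^m)$ whose first event occurs before $T$ and admits an infinite cascade.

**Problem 1.** Determine which leakage rates make a population well posed, and establish the $\epsilon$-NE guarantee for those rates.

## 3 Arbitrary Impulse Directions: Leak Tolerance and Guarantees

A *circuit* is a nonzero vector $w\ge0$ with $Mw=0$ and minimal support. Circuits span the extreme rays of the cone $\{w\ge0:Mw=0\}$, so every nonzero vector in that cone is a sum of circuits. Since $\operatorname{cone}(M)=\mathbb R^m$, every unit belongs to the support of some circuit.

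For a circuit $w$, let $\lambda_w$ be the largest leakage rate on its support, and define
$$\underline\sigma_w=\frac{w^\top\Lambda\vartheta}{\lambda_w}\le w^\top\vartheta .$$

The first lemma shows how far leakage can move $w^\top b$. Its upper bound is essentially that of Eilers et al. (2025, Lemma 12). The lower bound is what controls cascades.

**Lemma 3.1.** Along every solution of (2), and for every circuit $w$,
$$e^{-\lambda_wt}\,w^\top\vartheta+(1-e^{-\lambda_wt})\,\underline\sigma_w\ \le\ w^\top b(t)\ \le\ \frac{w^\top\Lambda\vartheta}{\lambda^-}.\tag{3}$$

*Proof:* Since $Mw=0$, spikes do not change $w^\top b$. Along flows,
$$\tfrac{d}{dt}\,w^\top b=w^\top\Lambda\vartheta-w^\top\Lambda b .$$
Along flows we also have $b\ge0$, so $\lambda^-w^\top b\le w^\top\Lambda b\le\lambda_ww^\top b$. Scalar comparison, starting from $b(0)=\vartheta$, gives (3). ∎

For $0<T\le\infty$, let $\mathcal B_T$ be the set of $b\ge0$ that satisfy (3) with $t=T$ for all circuits. This set is compact. The lower bound in (3) is nonincreasing in $t$. Hence $\mathcal B_T$ contains every slack that occurs during a flow, or just before an event, up to time $T$.

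The next lemma applies the squared-error argument of Boerlin et al. (2013) about a suitably shifted center.

**Lemma 3.2.** Let $b\in\mathbb R^L$ satisfy $w^\top b>\frac12w^\top d$ for every circuit $w$. Then every cascade from $b$ is finite.

*Proof:* No nonzero $w\ge0$ satisfies both $Mw=0$ and $w^\top(b-d/2)\le0$. By Motzkin's theorem of the alternative, there is $a^0\in\mathbb R^m$ with
$$c:=b-d/2+M^\top a^0>0 .$$
For a cascade $p_1,p_2,\dots$, put $a^k=a^0-\sum_{j\le k}\mu_{p_j}$. The slack after $k$ spikes is $c+d/2-M^\top a^k$. If $p$ is then active, we have $\mu_p^\top a^k\ge c_p+d_p/2$, and therefore
$$\|a^k-\mu_p\|^2\le\|a^k\|^2-2c_p .$$
The cascade thus has at most $\|a^0\|^2/(2\min_pc_p)$ spikes. ∎

Accumulation of events requires no separate hypothesis.

**Lemma 3.3.** Let $0<T\le\infty$, and suppose that every cascade from $\mathcal B_T$ is finite. Then there is a constant $c_T$, independent of the drive and the selection, such that the number of spikes in any bounded interval $I\subset[0,T]$ is at most
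$$c_T\Big(1+\int_I(1+\|v\|)\,dt\Big).\tag{4}$$

*Proof:* We claim that, for some $k$, no solution emits $k$ spikes in an interval $I\subset[0,T]$ with $\int_I(1+\|v\|)\le1/k$. Subdividing a general interval then gives (4).

Suppose the claim fails, and choose such a solution and interval for each $k$. Let $b^k\in\mathcal B_T$ be the slack just before the first event in the interval. Let $p^k_1,\dots,p^k_k$ be the first $k$ spikes from that event on.

Since $\mathcal B_T$ is bounded, the flows within the interval change the slack by at most $C/k$ in total, with $C$ independent of $k$. Hence
$$\Big(b^k+G\sum_{l<j}\mathbf e_{p^k_l}\Big)_{p_j^k}\le C/k,\qquad 1\le j\le k .$$
Along a diagonal subsequence, $b^k\to b\in\mathcal B_T$ and each $p^k_j$ is eventually equal to some $p_j$. Passing to the limit shows that $p_1,p_2,\dots$ is an infinite cascade from $b$, a contradiction. ∎

**Theorem 3.1.** Under Assumption 2.2, a population is well posed in each of the following cases.

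1. Every circuit satisfies $w^\top\Lambda\vartheta\ge\frac12\lambda_w\,w^\top d$.
2. $\vartheta=\theta d$ for a scalar $\theta>1/2$, and $\lambda^+\le2\theta\lambda^-$. For $\vartheta=d$, this reads $\lambda^+\le2\lambda^-$.
3. $m=1$ and $\vartheta\ge d$.

In cases 2 and 3, and in case 1 with strict inequalities, (4) holds with $T=\infty$.

*Proof:* In each case we verify the hypothesis of Lemma 3.3.

In case 1, we have $\underline\sigma_w\ge\frac12w^\top d$ and $w^\top\vartheta>\frac12w^\top d$. For finite $T$, the lower bound in (3) puts positive weight on $w^\top\vartheta$, so Lemma 3.2 applies throughout $\mathcal B_T$. With strict inequalities, it applies throughout $\mathcal B_\infty$.

In case 2, every unit satisfies $\lambda_p\vartheta_p\ge\frac12\lambda_wd_p$. The inequality is strict for the fastest unit of the circuit, because $\theta>1/2$. This gives case 1 with strict inequalities.

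In case 3, take a nonempty cascade from $b\in\mathcal B_\infty$. Its first unit $p$ has $b_p=0$, and by symmetry we may assume $\mu_p>0$. For each $q$ with $\mu_q<0$, the vector $w=\mathbf e_p/\mu_p+\mathbf e_q/|\mu_q|$ is a circuit. Therefore
$$\ell_q:=\frac{b_q}{|\mu_q|}=w^\top b\ge\frac{\lambda_p\mu_p+\lambda_q|\mu_q|}{\max\{\lambda_p,\lambda_q\}}>\min\{\mu_p,|\mu_q|\}.\tag{5}$$

Let $a$ be the sum of the weights fired so far, so that unit $r$ has slack $b_r+\mu_ra$. After the first spike, $a=\mu_p$. While $0<a\le\mu_p$, no unit with positive weight is active.

If a unit $q$ with negative weight is active, then $\ell_q\le a\le\mu_p$. Inequality (5) then forces $\ell_q>|\mu_q|$, so its spike leaves $a-|\mu_q|>0$. Thus $a$ stays in $(0,\mu_p]$ and drops by at least $\min_r|\mu_r|$ at every further spike. The cascade is finite. ∎

We now close the loop. Define
$$\rho=\max_i\frac{\lambda_i^+}{\lambda_i^-},\qquad D=\operatorname{blkdiag}(\lambda_i^-I_{m_i}),\qquad \mathcal P=\{a:\ M_i^\top a_i\le\vartheta_i\ \text{for all }i\}.$$
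The cone condition makes $\mathcal P$ compact. Set
$$\delta_0=\max_{a\in\mathcal P}\|C_\eta B_\eta a\|+\int_0^\infty\max_{a\in\mathcal P}\big\|C_\eta e^{\widetilde At}(\widetilde AB_\eta+B_\eta D)a\big\|\,dt .$$

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold, and let every population be well posed. Then every closed-loop solution with $z(0)=0$ is forward complete and Zeno-free, and
$$\limsup_{t\to\infty}\|e(t)\|\le\rho\,\delta_0 .$$
For each $\epsilon>\rho^2\delta_0^2/(2\underline\alpha)$, the output $y(t)$ is an $\epsilon$-NE for all sufficiently large $t$.

*Proof:* We use the jump cancellation of Eilers et al. (2025), with a coordinate adapted to the slowest leak. For each agent, let
$$\dot a=-\lambda^-a+v-Ms,\qquad a(0)=0 .$$
The vector $c=M^\top a-z$ has no jumps, and
$$\dot c=-\lambda^-c+(\Lambda-\lambda^-I)z\le-\lambda^-c+(\Lambda-\lambda^-I)\vartheta .$$
Hence $c\le(\Lambda/\lambda^--I)\vartheta$. Along flows, this gives $M^\top a=z+c\le\Lambda\vartheta/\lambda^-\le\rho\vartheta$. The stacked vector $a$ therefore lies in $\rho\mathcal P$.

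The coordinate $\chi=\eta+B_\eta a-\Sigma\nu$ also has no jumps. By Assumption 2.1,
$$\dot\chi=\widetilde A\chi-(\widetilde AB_\eta+B_\eta D)a,\qquad e=C_\eta(\chi-B_\eta a).\tag{6}$$

Suppose that a maximal solution ends at a finite time $T$. By (6), $\eta$ and hence all drives are bounded on $[0,T)$. Extend the drives by zero. Well-posedness then allows only finitely many spikes in $[0,T]$, so the solution can be continued, a contradiction. The same count excludes Zeno behavior.

Variation of constants in (6) gives the bound on $e$, and (1) gives the equilibrium claim. ∎

**Remark 3.1.** With equal leakage rates, $w^\top b\equiv w^\top\vartheta$. Lemmas 3.2 and 3.3 then apply on the compact set $\{b\ge0:\ w^\top b=w^\top\vartheta\text{ for all circuits}\}$, even if the common rate is zero. The termination and nonaccumulation hypotheses in Wang et al. (2026, Assumption 4.1) therefore hold automatically in their setting.

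## 4 Larger Mismatch: Exact Thresholds and Infinite Cascades

The failures constructed here have two stages. A constant drive first depletes the slack without causing a spike. A short pulse then brings one unit to threshold.

**Lemma 4.1.** Suppose that $b^0:=\vartheta-\Lambda^{-1}M^\top v^0>0$ for some $v^0\in\mathbb R^m$. Let $b^1\in b^0+\operatorname{im}M^\top$ satisfy $b^1_p=0$ and $b^1_q>0$ for $q\ne p$, and let $U$ be a neighborhood of $b^1$.

Then there are $T>0$ and $v\in C([0,T],\mathbb R^m)$ for which the first event occurs before $T$, at a slack in $U$, with only $p$ active. This remains true under all sufficiently small perturbations of $v$, $M$, $\Lambda$ and $\vartheta$.

*Proof:* Write $b^1=b^0-M^\top a$. Let $v=v^0$ on $[0,H]$ and $v=v^0+2a(t-H)/\tau^2$ on $[H,H+2\tau]$. Consider the linear response of (2) with spikes suppressed. On $[0,H]$,
$$b_q(t)=e^{-\lambda_qt}\vartheta_q+(1-e^{-\lambda_qt})b^0_q>0 .$$
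As $H\to\infty$ and $\tau\to0$,
$$b(H+r\tau)\to b^0-r^2M^\top a\qquad\text{uniformly for }r\in[0,2].$$

The limiting path is positive for $r<1$, equals $b^1$ at $r=1$, and has negative $p$th entry for $r>1$. Every continuous path sufficiently close to it first leaves the open positive orthant within $U$, through coordinate $p$ alone.

Fix suitable $H$ and $\tau$. The linear response on $[0,H+2\tau]$ depends continuously on $(v,M,\Lambda,\vartheta)$ in the uniform norm, which gives the last claim. ∎

Consider now the smallest populations, with $L=m+1$. The kernel of $M$ is spanned by a vector $w>0$, which is the only circuit up to scale. Also, $\operatorname{im}M^\top=w^\perp$.

Call $b\in\mathbb R^L$ *trapped* if there is no $n\in\mathbb Z^L$ with $b+Gn>0$. Every cascade from a trapped slack is infinite. Define
$$\sigma^\star=\sup\{w^\top b:\ b\text{ is trapped}\}.$$
Lemma 3.2 gives
$$\sigma^\star\le\tfrac12w^\top d<w^\top\vartheta.\tag{7}$$

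The sets $\{a:b+M^\top a>0\}$ are homothetic open simplices of scale $w^\top b$. The slack $b$ is trapped exactly when its simplex misses the group $M\mathbb Z^L$. Thus $\sigma^\star$ is the covering radius of the unit-scale simplex with respect to this group. It does not depend on $\Lambda$ or $\vartheta$.

We call $M$ *obtuse* if $\mu_p^\top\mu_q\le0$ for all $p\ne q$.

**Theorem 4.1.** Let Assumption 2.2 hold with $L=m+1$.

1. If $w^\top\Lambda\vartheta<\lambda^+\sigma^\star$, some drive makes the first event occur at a trapped slack, so the population is ill posed under every selection. If $w$ has integer entries, a nonempty open set of continuous drives does so.
2. If $M$ is obtuse, the population is well posed if and only if $w^\top\Lambda\vartheta\ge\lambda^+\sigma^\star$.
3. If $M$ is obtuse and $M\mathbf 1=0$, the population is well posed if and only if
$$\sum_p\lambda_p\vartheta_p\ge\frac{\lambda^+}{2}\sum_pd_p.\tag{8}$$
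For $\vartheta=d$, this reads $\lambda^+\le2\bar\lambda$, where $\bar\lambda=\sum_pd_p\lambda_p/\sum_pd_p$.

*Proof:* Write $\underline\sigma=w^\top\Lambda\vartheta/\lambda^+>0$, and let $f$ be a unit with $\lambda_f=\lambda^+$.

*Part 1, general $w$.* Choose a trapped $b$ with $w^\top b>\underline\sigma$, and let $\mathcal H=b+w^\perp$. We first find a trapped slack at which an event can occur.

The trapped vectors of $\mathcal H$ form a closed set invariant under $G\mathbb Z^L$. This set is nonempty and omits the positive vectors of $\mathcal H$, so it has a boundary point $b'$. Take untrapped $b^k\to b'$ in $\mathcal H$, and integer vectors $n^k$ with $b^k+Gn^k>0$.

These positive vectors are bounded, so a subsequence converges to some $\hat b\ge0$. The limit is also a limit of the trapped vectors $b'+Gn^k$. Hence $\hat b$ is trapped and has a zero entry. By (7), $\underline\sigma<w^\top\hat b<w^\top\vartheta$.

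To reach $\hat b$, choose $\beta^1>0$ with $w^\top\beta^1=1$, so close to $\mathbf e_f/w_f$ that
$$w^\top\Lambda\vartheta/w^\top\Lambda\beta^1<w^\top\hat b .$$
Let $\beta(t)$ move linearly from $\vartheta/w^\top\vartheta$ to $\beta^1$ in time $\tau$, rest there for time $H$, and then move linearly to $\hat b/w^\top\hat b$ in time $\tau$. Solve
$$\dot\sigma=w^\top\Lambda\vartheta-(w^\top\Lambda\beta)\,\sigma,\qquad\sigma(0)=w^\top\vartheta .$$

The curve $z=\vartheta-\sigma\beta$ starts at zero and satisfies $w^\top(\dot z+\Lambda z)=0$. It is therefore the flow of (2) under a bounded drive. Its slack $\sigma\beta$ is positive before the final time.

Fix a small $\tau$. The final value of $\sigma$ exceeds $w^\top\hat b$ when $H=0$, and is smaller than $w^\top\hat b$ when $H$ is large. For some intermediate $H$, the first event occurs exactly at $\hat b$.

*Part 1, integer $w$.* Now $G\mathbb Z^L$ is a full lattice in $w^\perp$. We push one facet of the simplex until it meets the lattice, as in the theory of maximal lattice-free simplices (Bárány et al., 1994).

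Among the vectors $b+Gn$ whose entries $2,\dots,L$ are positive, choose $b'$ with the largest first entry. Such vectors exist because these constraints define a translated open cone in $\mathcal H$. The maximum is attained because adding a lower bound on the first entry makes the region bounded.

Since $b$ is trapped, $b'_1\le0$. By maximality, $b''=b'-b'_1\mathbf e_1$ is trapped, and $w^\top b''>\underline\sigma$. Put $b^1=b''-\kappa(\mathbf 1-\mathbf e_1)$, with $\kappa>0$ small enough that entries $2,\dots,L$ remain positive and $w^\top b^1>\underline\sigma$. Every slack near $b^1$ with first entry zero is at most $b''$, and is therefore trapped.

By (7), there is $r\in(0,1)$ such that
$$b^0=(1-r)\vartheta+r(\underline\sigma/w_f)\mathbf e_f>0$$
satisfies $w^\top b^0=w^\top b^1$. Moreover, $w^\top\Lambda(\vartheta-b^0)=0$, so $\Lambda(\vartheta-b^0)=M^\top v^0$ for some $v^0$. Lemma 4.1 now gives the open set of drives.

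*Part 2.* Necessity follows from part 1. Suppose that $\underline\sigma\ge\sigma^\star$, and let $b\in\mathcal B_T$ with $T$ finite. By (3) and (7), $w^\top b>\sigma^\star$, so $b+Gn>0$ for some $n\in\mathbb Z^L$.

By Dirichlet's approximation theorem, there are integer vectors arbitrarily close to arbitrarily large multiples of $w$. Since $Gw=0$, adding such a vector to $n$ lets us assume $n\ge0$.

We now use the least-action argument for sandpiles (Fey et al., 2010). Suppose that the spike counts $k$ of a cascade satisfy $k\le n$ and $k_p=n_p$. The off-diagonal entries of $G$ are nonpositive, so
$$(b+Gk)_p\ge(b+Gn)_p>0 .$$
Unit $p$ is then inactive. The counts therefore never exceed $n$, and Lemma 3.3 gives well-posedness.

*Part 3.* Here $G$ is the Laplacian of a graph with weights $c_{pq}=-\mu_p^\top\mu_q\ge0$, and cascades are weighted chip-firing games. We use the acyclic-orientation configuration of Björner et al. (1991); see Amini and Manjunath (2010) for its lattice form.

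Take $w=\mathbf 1$ and $b_p=\sum_{q<p}c_{pq}$, so that $\mathbf 1^\top b=\frac12\mathbf 1^\top d$. Given $n\in\mathbb Z^L$, let $p$ be the first index at which $n$ is minimal. Then
$$(Gn)_p=\sum_{q\ne p}c_{pq}(n_p-n_q)\le-\sum_{q<p}c_{pq}=-b_p .$$
Hence $b$ is trapped. With (7), this gives $\sigma^\star=\frac12\mathbf 1^\top d$, and part 2 becomes (8). ∎

**Remark 4.1.** Criterion (8) is asymmetric. For $\vartheta=d$, making one unit arbitrarily slow is harmless if the others share one rate. One fast unit can be fatal.

**Remark 4.2.** If the entries of $w$ are rationally independent, then $M\mathbb Z^L$ is dense by Kronecker's theorem, and $\sigma^\star=0$. Such obtuse populations tolerate every mismatch. One might therefore suspect that infinite cascades require arithmetic coincidences. The second part of the next theorem shows that, with one more unit, they do not.

**Theorem 4.2.** Let $\vartheta=\theta d$ with $\theta>1/2$, and let $\rho>2\theta$.

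1. For every $m\ge2$, there is a robustly ill-posed population with $m+1$ units and $\lambda^+/\lambda^-=\rho$. No selection terminates its cascade.
2. For $m=2$ and $L=4$, there is a nonempty open set of pairs $(M,\Lambda)$ with $\lambda^+/\lambda^-<\rho$ that are robustly ill posed.

In particular, the ratio $2\theta$ in Theorem 3.1 cannot be increased.

*Proof:* For part 1, take
$$M=[\,\kappa\mathbf e_1\ \ \mathbf e_2\ \cdots\ \mathbf e_m\ \ {-\kappa\mathbf e_1}-\mathbf e_2-\dots-\mathbf e_m\,],$$
with $\lambda_1=\rho$ and all other rates equal to one. This matrix is obtuse and $M\mathbf 1=0$. As $\kappa\to0$, we have $\bar\lambda\to1$, so (8) fails for small $\kappa>0$. Theorem 4.1 applies.

For part 2, we let two nearly opposite units fire alternately while two others correct their drift. Fix $\rho'\in(2\theta,\rho)$. Choose $\beta\in(0,\theta)$ such that
$$g_0:=\theta-\beta(1-1/\rho')\in(0,1/2).$$
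For small $h>0$, take
$$\mu_{1,2}=(-h^2/2,\ \pm1),\qquad\mu_{3,4}=(1,\ \pm h),\qquad\Lambda=\operatorname{diag}(1,1,\rho',\rho').$$
These directions positively span the plane.

*Depletion.* The drive $v^0=(-2\beta/h^2,0)$ gives
$$b^0=(\theta d_1-\beta,\ \theta d_1-\beta,\ \ell,\ \ell)>0,\qquad\ell=\theta d_3+\frac{2\beta}{\rho'h^2}.$$
Then $b^*=b^0-M^\top(\ell,0)$ equals $(g,g,0,0)$, where $g=g_0+O(h^2)$. Write slacks as $b^*+M^\top a$, that is,
$$b_{1,2}=g-\tfrac12h^2a_1\pm a_2,\qquad b_{3,4}=a_1\pm ha_2 .$$
A spike of unit $p$ adds $\mu_p$ to $a$.

*A rectangle that the cascade can always re-enter.* Let
$$\mathcal R=[-1,2]\times[g+h/2,\ g+7h/2].$$
Suppose that $|a_1|\le2$ and that $a_2$ lies in the second interval. For small $h$, we have $b_2\le h^2-h/2<0$. After unit 2 fires,
$$b_1\le2g-1+7h/2+2h^2<0 .$$
Firing 2 and then 1 lowers $a_1$ by $h^2$ and leaves $a_2$ unchanged.

Starting in $\mathcal R$, repeat this pair until $a_1\in(-1-h^2,-1]$. Both $b_3$ and $b_4$ are then negative. Fire unit 3 if $a_2\le g+2h$, and unit 4 otherwise. The resulting point has $a_1\in(-h^2,0]$ and $a_2\in[g+h,g+3h]$, so it is interior to $\mathcal R$.

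Thus every point of $\mathcal R$ has a nonempty finite sequence of spikes, all at strictly negative slack, that leads into the interior of $\mathcal R$. The same sequence works for nearby $(a,M,b^*)$. Since $\mathcal R$ is compact, for all $(M,b^*)$ near the nominal pair, every point of $\mathcal R$ admits an infinite cascade.

*Entering the rectangle.* Let $a^1=(h/2,\ g-h^3/4)$ and $b^1=b^*+M^\top a^1$. Then $b^1_2=0$, and the other entries are positive because $0<a^1_2<1/2$.

After unit 2 fires, $b_3=h(a^1_2-1/2-h/2)<0$. After unit 3 fires, $b_1<2g-1+h<0$. Firing unit 1 then leads to
$$(1+h/2-h^2,\ \ g+h-h^3/4),$$
which is interior to $\mathcal R$.

For a direction matrix $\widetilde M$ near $M$, every slack near $b^1$ can be written as $\tilde b^*+\widetilde M^\top a^1$ with $\tilde b^*$ near $b^*$. If its second entry is zero, the spikes $2,3,1$ remain admissible and lead into $\mathcal R$. An infinite cascade follows. Lemma 4.1, including its perturbation statement, completes the proof. ∎

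The drives used so far were chosen freely. The internal model of the NE-seeking controller can generate them itself.

**Theorem 4.3.** Let a population be robustly ill posed. There is an exosystem matrix $E$ with distinct imaginary eigenvalues, depending only on the population, with the following property.

Let agent $i$ use this population, and suppose that $E_i=E$, $p_i=m_i$, $\mathcal N_i=\emptyset$ and $Q_{ii}=0$. For any agent dynamics and gains satisfying Assumption 2.1, there is a nonempty open set of initial values $(\eta_i(0),\omega_i(0))$ from which the agent's first event admits an infinite cascade.

*Proof:* Trigonometric polynomials of period $2T$ are dense in $C([0,T],\mathbb R^m)$. The open set in Definition 2.1 therefore contains a real drive
$$v(t)=\sum_{|k|\le J}v_ke^{\mathrm ik\pi t/T},\qquad J\ge1 .$$
Let $E$ have the simple eigenvalues $\pm\mathrm ik\pi/T$, $1\le k\le J$. For each $|k|\le J$, the matrix $\Pi_i$ has a $p_i$-dimensional eigenspace at $\mathrm ik\pi/T$.

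The matrix $K_{\zeta i}$ is injective on each of these eigenspaces. Otherwise, some $\operatorname{col}(0,\zeta)$ would be an eigenvector, with imaginary eigenvalue, of
$$\begin{bmatrix}A_i+B_iK_{xi}&B_iK_{\zeta i}\\2\widehat\Pi_iR_{ii}C_i&\Pi_i\end{bmatrix}.$$
This is impossible, since this matrix is a diagonal block of the block triangular Hurwitz matrix $\widetilde A$.

Because $p_i=m_i$, these restrictions of $K_{\zeta i}$ are bijective. Hence $K_{\zeta i}e^{\Pi_it}\zeta_i(0)=v(t)$ for some real $\zeta_i(0)$.

Take $x_i(0)=0$ and $\omega_i(0)=0$. Until the first event, $x_i=0$ and $e_i=0$, so the drive is $v$. The spike-free drive on $[0,T]$ depends continuously on the initial values, which gives the open set. ∎

## 5 Worked Example: Spacecraft Formation Reconfiguration

We revisit the seven-spacecraft example of Wang et al. (2026). All values below come from closed-form solutions. The connected realization has
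$$M=4\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},\qquad\vartheta=d=16\operatorname{col}(1,1,2),$$
and nominal leakage $0.2I$. Criterion (8) becomes $\lambda_1+\lambda_2+2\lambda_3\ge2\lambda^+$. The population is therefore well posed exactly when
$$|\lambda_1-\lambda_2|\le2\lambda_3 .$$
If $\lambda_2=\lambda_3=0.2$, the largest admissible value of $\lambda_1$ is $0.6$.

For an explicit failure, give spacecraft 1 the rates $(2,\,0.2,\,0.2)$. This spacecraft has no in-neighbors. Place it at rest at its target, zero radial offset and $8$ m along track, with zero disturbance. This is an equilibrium of the uncontrolled orbital dynamics, so $e_1=0$ until the first spike.

The internal model has modes $0$ and $\pm\mathrm in_0$, where $n_0=1.1068\times10^{-3}\,\mathrm s^{-1}$. The eigenspace argument in Theorem 4.3 shows that, for any gain satisfying Assumption 2.1, some $\zeta_1(0)$ produces
$$v(t)=\operatorname{col}\big(-11.2+4.48\,\sin(n_0t)/n_0,\ \ 1.76\big).$$

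Put $\hat z=z/16$ and $\tau=t/5$. For $t\le3.1$, replacing $\sin(n_0t)/n_0$ by $t$ changes $\hat z_1$ and $\hat z_3$ by less than $10^{-4}$ and leaves $\hat z_2$ unchanged. With this replacement,
$$\begin{aligned}
\hat z_1&=2.8\tau-1.68(1-e^{-10\tau}),\\
\hat z_2&=2.2(1-e^{-\tau}),\\
\hat z_3&=39.8(1-e^{-\tau})-28\tau .
\end{aligned}$$

Unit 2 reaches its threshold at $\tau=\ln(11/6)$, that is, at $t\approx3.03$ s. Up to that time $\hat z_1<0.03$ and $\hat z_3<1.96$, so this is the first event. The cascade then cycles:
$$(0.021,\,1,\,1.119)\xrightarrow{\,2\,}(0.021,\,0,\,2.119)\xrightarrow{\,3\,}(1.021,\,1,\,0.119)\xrightarrow{\,1\,}(0.021,\,1,\,1.119).$$

No other order helps. Spikes preserve $\sum_p\lfloor\hat z_p\rfloor=2$, whereas this sum is at most one when no unit is active. The closed loop thus ceases to have a solution, although the spacecraft started exactly at its equilibrium position.

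Criterion (8) also gives the repair. With these leakage rates, thresholds $\theta d$ make the population well posed exactly when $\theta\ge20/13$.

## 6 Conclusions

With squared-length thresholds, connected LIF populations tolerate any leak ratio up to two, and no larger ratio is safe for all impulse directions once there are two inputs. Within this tolerance, cascades terminate, events do not accumulate, and the $\epsilon$-NE guarantee holds. Scaling the thresholds by $\theta>1/2$ changes the sharp ratio to $2\theta$. For minimal obtuse populations, a covering radius determines the admissible rates exactly. An exact criterion for other individual direction matrices remains open. The analysis assumes instantaneous resets and exact Gram weights, so delays and weight errors also remain to be studied.
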